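\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Asymptotically Optimal Amplitudes for Removing Ripple-Induced
Local Minima in Matched Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extremum seeking (ES) with matched demodulation averages to the gradient
flow of a kernel-smoothed objective, and the smoothing can erase local
minima. We determine how large the perturbation must be to guarantee
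this. The objective is a $\mu$-strongly convex function on $\R^n$ plus an
unknown ripple of height at most $A$ with no spatial frequency in
$(-\Omega,\Omega)^n$, where $\Omega=0$ is allowed. Let
$N=n(1+A\Omega^2/\mu)$. As $N\to\infty$, the least amplitude per
coordinate at which one kernel makes the averaged dynamics globally
asymptotically stable for all such objectives is
\[
(1+o(1))\min\Bigl\{\sqrt{\Gamma_\infty A/\mu},\ \Omega^{-1}\ln N\Bigr\},
\]
where $\Gamma_\infty=4\pi^2/\sqrt{2\pi\ee}$. Two explicit designs attain
the two terms. The lower bound covers every kernel on the perturbation
cube, including signed and nonproduct kernels, and uses only quadratics
plus finite sums of sinusoids. On the same class, the existing sinusoidal
matched design fails at every amplitude, and the existing triangle-wave
designs need an amplitude of order at least $\sqrt{A/\mu}$ for every
$\Omega$.
\end{abstract}

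%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A multivariable extremum seeking (ES) loop for a static objective
$J:\R^n\to\R$ has the form
\begin{equation}
\dot{\hat x}=-kJ\bigl(\hat x+S(t)\bigr)M(t),
\label{eq:ES}
\end{equation}
with gain $k>0$, perturbation $S(t)\in[-a,a]^n$, and demodulation signal
$M(t)$. Williams \cite{williams} showed how to match $M$ to $S$ so that
\eqref{eq:ES} averages exactly to the gradient flow of
\begin{equation}
J_{a,\kappa}(x):=\int_{[-1,1]^n}J(x+au)\kappa(u)\dd u,
\label{eq:smoothed}
\end{equation}
where the designer selects the kernel $\kappa$. His stability theorem
assumes that this flow is globally uniformly asymptotically stable (GUAS).
He verifies the assumption for strongly convex objectives and for the
Rastrigin function, whose oscillatory term a suitable pair $(a,\kappa)$
cancels.

That cancellation uses the exact frequency of the oscillation, which a
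model-free controller does not know. Suppose instead that $J=f+r$, where
all that is known is a strong convexity constant $\mu$ of $f$, a bound $A$
on the ripple $r$, and possibly a lower bound $\Omega$ on its spatial
frequencies. The amplitude $a$ is the excursion demanded of each actuator,
so it should be as small as possible. How small can a good kernel make it?

We show that the answer is asymptotic to
\[
\min\Biggl\{3.0907\ldots\sqrt{\frac{A}{\mu}},\ \
\frac1\Omega\ln\Bigl(n+\frac{nA\Omega^2}{\mu}\Bigr)\Biggr\}
\]
as the argument of the logarithm tends to infinity. The first term does
not depend on the dimension. The second is logarithmic in the ripple
height, whereas the kernels proposed in \cite{williams} need at least its
square root. The formula also shows that, to leading order, the frequency
bound is of no use until $a\Omega$ reaches $\ln n$.

\subsection{Literature}

The averaging analysis of ES goes back to \cite{krstic}. Passage through
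local extrema by means of large perturbations was studied in \cite{tan},
and guarantees for nonconvex objectives appear in \cite{mimmo}. Circular
and spherical perturbations lead to objectives averaged over disks and
balls \cite{suttner24,suttner26}. The closest work is \cite{williams},
whose matching rule makes the kernel a design variable. Outside control,
convexification by averaging over a cube is studied for quartic
polynomials in \cite{burachik}. We know of no earlier result that
determines the least amplitude over all kernels.

Our first term comes from minimizing the $L^1$ norms of the \emph{second}
directional derivatives of a kernel on the cube. The problem for
\emph{first} derivatives has a history. The product cosine-squared density
appears in work on foams and toric spines \cite{kindler,alon}. Guo, Fang,
and Lu \cite[Lemma~2.4]{guo} bound its first directional derivatives by
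$\sqrt{2\pi}$ in $L^1$, using a Gaussian-mixture representation that we
borrow. Ercan \cite[Sec.~21]{ercan} obtains asymptotically sharp perimeter
lower bounds on large products by normalizing a vector field. Our lower
bound is a second-order counterpart of such divergence arguments.

Our second term rests on classical one-dimensional Fourier analysis. We
use Kaiser's window \cite{kaiser} and the duality between bounded
high-pass signals and integrable band-limited functions, which was
developed by Logan \cite{logan}; see also \cite{donoho}. The
one-dimensional exponential rates are not new. What we add is their
dependence on the dimension and their combination with the second-order
problem into a sharp threshold for ES.

\subsection{Contributions}

All statements concern the class of objectives $f+r$ just described.
\begin{enumerate}
\item We give a design that works in every dimension once
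$a^2>\Gamma_\infty A/\mu$, where $\Gamma_\infty=4\pi^2/\sqrt{2\pi\ee}$.
For $\Omega=0$, no choice of kernels achieves a smaller dimension-free
constant.
\item For $\Omega>0$, we give a design with logarithmic amplitude. We
prove that the better of the two designs is asymptotically optimal among
all kernels, uniformly in the parameters (Theorem~\ref{thm:main}).
\item We bound from below the amplitudes needed by the three kernels of
\cite{williams}. We also extend the general lower bound to unmatched
demodulators, including the classical one, with $4$ in place of
$\Gamma_\infty$ and the same logarithmic term
(Section~\ref{sec:alternative}).
\end{enumerate}

\textbf{Notation:}
We write $\U=[-1,1]^n$, $\|\cdot\|$ for the Euclidean norm, and
$\partial_v^2=\sum_{i,j}v_iv_j\partial_i\partial_j$. For functions,
$\|\cdot\|_p$ is the $L^p$ norm and
$\hat g(\xi)=\int g(x)\ee^{-\ii\xi^\top x}\dd x$. For a function $g$ of
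one variable, $g^{\otimes n}(x)=\prod_ig(x_i)$. A trigonometric polynomial
is a finite real sum of sinusoids. The letter $Z$ denotes a standard
normal variable. We use
\begin{equation}
\begin{gathered}
\E|Z^2-1|=\frac{4}{\sqrt{2\pi\ee}},\\
\Gamma_\infty:=\pi^2\,\E|Z^2-1|=9.552\ldots
\end{gathered}
\label{eq:Gamma-inf}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Motivating Calculation}
\label{sec:motivation}

Let $n=1$ and $J(x)=\mu x^2/2+A\cos(\xi x)$, with an unknown frequency
$\xi\ge\Omega$. For an even kernel,
\[
J_{a,\kappa}''(x)=\mu-A\xi^2\hat\kappa(a\xi)\cos(\xi x).
\]
The smoothed objective is therefore convex for all $\xi\ge\Omega$ if and
only if
\begin{equation}
\sup_{s\ge a\Omega}s^2|\hat\kappa(s)|\le\frac{\mu a^2}{A}.
\label{eq:one-tone}
\end{equation}
The kernels of \cite{williams} are products of the semicircle, quadratic,
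and cosine factors
\[
\kappa_S=\tfrac2\pi\sqrt{1-u^2},\quad
\kappa_Q=\tfrac34(1-u^2),\quad
\kappa_C=\tfrac\pi4\cos\tfrac{\pi u}{2}.
\]
Their transforms are
\begin{equation}
\begin{aligned}
\hat\kappa_S(s)&=\sqrt{8/\pi}\,s^{-3/2}
 \bigl(\cos(s-\tfrac{3\pi}4)+o(1)\bigr),\\
\hat\kappa_Q(s)&=3(\sin s-s\cos s)/s^3,\\
\hat\kappa_C(s)&=\pi^2\cos s/(\pi^2-4s^2),
\end{aligned}
\label{eq:transforms}
\end{equation}
where the first line is the usual Bessel asymptotic as $s\to\infty$. For
$\kappa_S$, the left side of \eqref{eq:one-tone} is infinite. For the
other two it stays bounded away from zero however large $a\Omega$ is.
Condition \eqref{eq:one-tone} is a stop-band specification, and windows
from filter design make its left side exponentially small in $a\Omega$.

Two further effects appear in the general problem. A ripple may combine
many tones while remaining bounded by $A$, so bounds on $\hat\kappa$ must
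be replaced by $L^1$ estimates. In addition, a ripple may couple all $n$
coordinates. This coupling is the source of both $\Gamma_\infty$ and the
term $\ln n$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}

\subsection{Matched Extremum Seeking}

A \emph{kernel} is a real function $\kappa\in L^1(\R^n)$ that vanishes
outside $\U$ and has integral one. It may change sign. A kernel is
\emph{admissible} if it is nonnegative and has a Lipschitz gradient on all
of $\R^n$. Every admissible kernel can be realized by ES, by the following
case of \cite[Theorem~5 and Sec.~VII-C]{williams}.

\begin{theorem}[Williams]
\label{thm:williams}
Let $J$ be locally Lipschitz, let $\kappa$ be admissible, and let
$\hat\omega_1,\ldots,\hat\omega_n>0$ be rationally independent. For
$a,\omega>0$, put $\theta_i=\omega\hat\omega_it$ and
\begin{equation}
\begin{gathered}
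u_i(t)=\tfrac2\pi\arcsin(\sin\theta_i),\\
S(t)=au(t),\qquad M(t)=-\frac{2^n}{a}\nabla\kappa(u(t)).
\end{gathered}
\label{eq:signals}
\end{equation}
In the slow time $s=kt$, the average of \eqref{eq:ES} is
\begin{equation}
\frac{\mathrm dz}{\mathrm ds}=-\nabla J_{a,\kappa}(z).
\label{eq:flow}
\end{equation}
If \eqref{eq:flow} has a GUAS equilibrium $x_a$, then there is
$\beta\in\mathcal{KL}$ with the following property. For all $\Delta,\nu>0$
there is $\varepsilon^*>0$ such that $k/\omega<\varepsilon^*$ and
$\|\hat x(t_0)-x_a\|\le\Delta$ imply, for all $t\ge t_0$,
\begin{equation}
\|\hat x(t)-x_a\|\le\beta\bigl(\|\hat x(t_0)-x_a\|,k(t-t_0)\bigr)+\nu.
\label{eq:PGUAS}
\end{equation}
\end{theorem}

The last property is called practical GUAS (PGUAS).

\subsection{Spectral Gaps}

Let $\B_\Omega$ be the space of all $g\in L^1(\R^n)$ such that $\hat g=0$
outside $\Omega\,\U$. It is invariant under translation and complex
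conjugation.

\begin{definition}
A function $r\in L^\infty(\R^n)$ \emph{has gap} $\Omega\ge0$ if
$\int rg=0$ for every $g\in\B_\Omega$.
\end{definition}

Since $\B_0=\{0\}$, every bounded function has gap $0$. A sinusoid of
frequency $\xi$ has gap $\Omega$ if $\max_i|\xi_i|\ge\Omega$, and the
property passes to finite sums and to bounded almost-everywhere limits. In
particular, it holds for every bounded function of mean zero that is
periodic in each coordinate with periods at most $2\pi/\Omega$.

\subsection{The Kaiser Window}

For $\alpha>0$, let
\[
w_\alpha(y)=\frac{I_0\bigl(\sqrt{\alpha^2-y^2}\bigr)}{2\sinh\alpha}
\quad\text{for }|y|\le\alpha,
\]
and let $w_\alpha=0$ elsewhere. Here $I_0$ is the modified Bessel
function. The transform of this window is \cite{kaiser}
\begin{equation}
\hat w_\alpha(\xi)=
\frac{\sin\bigl(\alpha\sqrt{\xi^2-1}\bigr)}{\sqrt{\xi^2-1}\,\sinh\alpha},
\label{eq:kaiser}
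\end{equation}
read as an entire function of $\xi$. Thus $w_\alpha\ge0$ and
$\int w_\alpha=1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extremum Seeking Design for Rippled Objectives}

Fix $\mu,A>0$ and $\Omega\ge0$, and set
\begin{equation}
Q:=A\Omega^2/\mu,\qquad N:=n(1+Q).
\end{equation}

\begin{assumption}[Rippled Objective]
\label{ass:ripple}
The objective is $J=f+r$, where $f:\R^n\to\R$ is $\mu$-strongly convex,
and $r$ is locally Lipschitz, has gap $\Omega$, and satisfies
$\|r\|_\infty\le A$.
\end{assumption}

Neither $f$ nor $r$ has to be differentiable, and no bound on the slope of
$r$ is imposed.

\begin{definition}
A pair $(a,\kappa)$ is \emph{effective} if \eqref{eq:flow} has a GUAS
equilibrium for every $J$ satisfying Assumption~\ref{ass:ripple}. Let
$\underline a$ be the infimum of $a$ over all effective pairs, and let
$\overline a$ be the infimum over those with $\kappa$ admissible.
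\end{definition}

Clearly $\underline a\le\overline a$. We bound $\overline a$ from above
with two designs.

The first uses the Hann window $h(y)=\cos^2(\pi y/2)$ on $[-1,1]$,
extended by zero, and the kernel
\begin{equation}
\kappa_H:=h^{\otimes n}.
\end{equation}
For this kernel, the demodulator in \eqref{eq:signals} is
\begin{equation}
M_i(t)=\frac{2^n\pi}{a}\sin\theta_i\,|\cos\theta_i|
\prod_{j\ne i}\cos^2\theta_j.
\end{equation}
The second has a shape parameter $\alpha\ge1$ and uses
\begin{equation}
\kappa_\alpha(u):=\prod_{i=1}^n(\alpha+1)\,
(w_\alpha*h)\bigl((\alpha+1)u_i\bigr).
\label{eq:kappa-alpha}
\end{equation}
Both kernels are admissible, because $h\ge0$, $\int h=1$, and $h'$ is
Lipschitz on $\R$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Curvature Analysis}

The analysis has four steps. We first reduce effectiveness to a bound on
the curvature of the smoothed ripple. We then find the best such bound
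without a gap. The third step shows how much the Kaiser window gains from
a gap, and the fourth limits what any kernel can gain.

\subsection{From Curvature to Local Minima}

\begin{lemma}
\label{lem:reduction}
Let $a>0$ and let $\kappa$ be a kernel.
\begin{enumerate}
\item Suppose that $\kappa$ is admissible, that $J=f+r$ satisfies
Assumption~\ref{ass:ripple}, and that
$\|\partial_v^2r_{a,\kappa}\|_\infty\le\mu'<\mu$ for all unit vectors $v$.
Then $J_{a,\kappa}$ is $(\mu-\mu')$-strongly convex, and its minimizer is
GUAS for \eqref{eq:flow}.
\item Suppose that $r\in L^\infty$ has gap $\Omega$, that
$\|r\|_\infty\le A$, and that $\mu\|x\|^2/2+r_{a,\kappa}(x)$ is not
convex. Then there is a $J$ satisfying Assumption~\ref{ass:ripple}, equal
to a quadratic plus a trigonometric polynomial, such that $J_{a,\kappa}$
has two distinct local minimizers. In particular, $(a,\kappa)$ is not
effective.
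\end{enumerate}
\end{lemma}

\begin{proof}
1) An average of translates of $f$ is $\mu$-strongly convex, and adding
$r_{a,\kappa}$ lowers the constant by at most $\mu'$. The gradient flow of
a strongly convex function is globally exponentially stable.

2) By Lemma~\ref{lem:levitan} in the Appendix, $r$ is an almost-everywhere
limit of trigonometric polynomials that have gap $\Omega$ and are bounded
by $A$. Their smoothings converge pointwise to $r_{a,\kappa}$, and a
pointwise limit of convex functions is convex. We may therefore assume
that $r$ is such a polynomial. After a translation,
$\partial_v^2r_{a,\kappa}(0)<-\mu$ for some unit vector $v$.

Choose $\Lambda\ge\max\{\mu,\sup_x\|\nabla^2r_{a,\kappa}(x)\|\}$ and put
\[
f_0(x)=\frac\mu2(v^\top x)^2+\frac\Lambda2\|x-vv^\top x\|^2
-\nabla r_{a,\kappa}(0)^\top x.
\]
Let $\bar u=\int u\kappa(u)\dd u$, $f(x)=f_0(x-a\bar u)$, and $J=f+r$.
Up to a constant, $J_{a,\kappa}=f_0+r_{a,\kappa}$. This function is
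coercive and has a critical point at $0$. It is convex on the hyperplane
$v^\top x=0$, so it is at least $J_{a,\kappa}(0)$ there. It is smaller
than $J_{a,\kappa}(0)$ at $\pm sv$ for small $s>0$. Its minimum over each
of the half-spaces $\pm v^\top x\ge0$ is therefore attained off the
hyperplane. This gives two local minimizers.
\end{proof}

\subsection{The Curvature Constant of the Cube}

For a kernel $\kappa$, define
\begin{equation}
\Gamma(\kappa):=\sup_{v,\varphi}\int_\U\kappa\,\partial_v^2\varphi,
\qquad
\Gamma_n:=\inf_\kappa\Gamma(\kappa).
\label{eq:Gamma}
\end{equation}
The supremum runs over unit vectors $v$ and over functions $\varphi$ that
are smooth near $\U$ and satisfy $|\varphi|\le1$ on $\U$. If $\kappa$ is
admissible, integration by parts gives
$\Gamma(\kappa)=\sup_v\|\partial_v^2\kappa\|_1$. In that case,
differentiating the kernel in \eqref{eq:smoothed} shows that
\begin{equation}
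\|\partial_v^2r_{a,\kappa}\|_\infty\le\Gamma(\kappa)\|r\|_\infty/a^2
\label{eq:curvature}
\end{equation}
for all bounded $r$ and unit $v$.

Every kernel satisfies
\begin{equation}
\Gamma(\kappa)\ge4,\qquad\Gamma(\kappa)\ge2\|\kappa\|_1.
\label{eq:easy}
\end{equation}
For the first bound, take $v=(1,0,\ldots,0)$ and $\varphi=2u_1^2-1$. For
the second, take the same $v$ and
$\varphi=2\int_0^{u_1}(u_1-y)\sigma(y,u_2,\ldots,u_n)\dd y$, and maximize
over smooth $\sigma$ with $|\sigma|\le1$.

\begin{proposition}
\label{prop:hann}
In every dimension, $\Gamma(\kappa_H)\le\Gamma_\infty$.
\end{proposition}

\begin{proof}
Let $u$ be random with density $\kappa_H$, and put $t_i=\tan(\pi u_i/2)$.
At $u_i$ we have $h'/h=-\pi t_i$ and $h''/h=\pi^2(t_i^2-1)/2$. Hence
\begin{equation}
\frac{\partial_v^2\kappa_H}{\kappa_H}
=\pi^2\Bigl[(v^\top t)^2-\sum_iv_i^2\,\frac{1+t_i^2}{2}\Bigr].
\label{eq:score}
\end{equation}
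The $t_i$ are independent with density $(2/\pi)(1+t_i^2)^{-2}$. As in
\cite{guo}, realize them as $t_i=G_i/\sqrt{Y_i}$, with $G_i$ standard
normal, $Y_i$ chi-squared with three degrees of freedom, and all of these
independent. Indeed, the joint density of $(t_i,Y_i)$ is then
\[
\frac{y}{2\pi}\exp\Bigl(-\frac{y(1+t_i^2)}{2}\Bigr),\qquad y>0,
\]
and this has the required marginal. The same formula gives
\[
\E[Y_i^{-1}\mid t]=\frac{1+t_i^2}{2},\qquad\E Y_i^{-1}=1.
\]
With $\sigma^2=\sum_iv_i^2/Y_i$, the bracket in \eqref{eq:score} is thus
$\E[(v^\top t)^2-\sigma^2\mid t]$. Given $Y$, the variable $v^\top t$ is
normal with mean zero and variance $\sigma^2$. For $\|v\|=1$, Jensen's
inequality now yields
\[
\begin{aligned}
\|\partial_v^2\kappa_H\|_1
&\le\pi^2\,\E\bigl|(v^\top t)^2-\sigma^2\bigr|\\
&=\pi^2\,\E\sigma^2\;\E|Z^2-1|=\Gamma_\infty.
\end{aligned}
\]
\end{proof}

For the converse, we construct a random direction and a random test
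function whose expected curvature is almost constant on $\U$. No kernel
can then gain by where it places its mass.

\begin{proposition}
\label{prop:lower}
$\Gamma_n\to\Gamma_\infty$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Fix $0<\gamma<\pi/2$. Put $t_i=\tan(\gamma u_i)$, $D=n+\|t\|^2$, and
\[
V(u)=\frac{2\sqrt n\,t}{D}\in\R^n,\qquad V_0(u)=\frac{n-\|t\|^2}{D}.
\]
These functions are smooth near $\U$, and $V_0^2+\|V\|^2=1$. Let
$(G_0,G)$ be a standard normal vector in $\R\times\R^n$. Let $\psi$ be
smooth with bounded derivatives and $|\psi|\le1$, and define
\[
\varphi(u)=\psi\bigl(G_0V_0(u)+G^\top V(u)\bigr).
\]
Decomposing $(G_0,G)$ along the unit vector $(V_0,V)$ and its orthogonal
complement gives, for $1\le i,j\le n$,
\[
\E[G_iG_j\varphi(u)]=\delta_{ij}\,\E\psi(Z)+c_\psi V_i(u)V_j(u),
\]
where $c_\psi=\E[(Z^2-1)\psi(Z)]$. The first term does not depend on $u$.
Consequently,
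\[
\E\,\partial_G^2\varphi=c_\psi L,\qquad
L:=\sum_{i,j}\partial_i\partial_j(V_iV_j).
\]
By \eqref{eq:Gamma}, any kernel satisfies
$\int\kappa\,\partial_G^2\varphi\le\Gamma(\kappa)\|G\|^2$. Take
expectations, and let $\psi$ approach the sign of $z^2-1$. We obtain
\begin{equation}
\E|Z^2-1|\int_\U\kappa L\le n\Gamma(\kappa).
\label{eq:dual}
\end{equation}

It remains to estimate
\[
L=(\dv V)^2+2V^\top\nabla\dv V+\sum_{i,j}\partial_jV_i\,\partial_iV_j.
\]
Below, $O(\cdot)$ is uniform on $\U$, with constants that depend only on
$\gamma$. We have $t_i=O(1)$, $\partial_it_i=\gamma(1+t_i^2)$, $D\ge n$,
and $\partial_jD=2\gamma t_j(1+t_j^2)=O(1)$. Therefore
\[
V_i=O(n^{-1/2}),\qquad
\partial_jV_i=\delta_{ij}O(n^{-1/2})+O(n^{-3/2}).
\]
Since $\sum_i\partial_it_i=\gamma D$, we also have
\[
\dv V=2\gamma\sqrt n\Bigl(1-\frac{2P}{D^2}\Bigr),\qquad
P:=\sum_it_i^2(1+t_i^2).
\]
Here $P/D^2=O(n^{-1})$ and $\partial_j(P/D^2)=O(n^{-2})$. The three terms
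of $L$ are thus $4\gamma^2n+O(1)$, $O(n^{-1})$, and $O(1)$. Hence
$|L-4\gamma^2n|\le C_\gamma$ on $\U$, and
\[
\int_\U\kappa L\ge4\gamma^2n-C_\gamma\|\kappa\|_1.
\]
Combining this with \eqref{eq:easy} and \eqref{eq:dual} gives
\[
\Gamma_n\ge\frac{4\gamma^2\,\E|Z^2-1|}{1+C_\gamma/n}.
\]
Let $n\to\infty$ and then $\gamma\to\pi/2$. The reverse inequality is
Proposition~\ref{prop:hann}.
\end{proof}

\subsection{Attenuation of Ripples With a Gap}

\begin{proposition}
\label{prop:kaiser}
Let $\alpha\ge1$ and $\eta=14\alpha^3\ee^{-\alpha}$, and suppose that
$n\eta\le1$. If $r\in L^\infty$ has gap $\Omega>0$ and
$a\ge(\alpha+1)/\Omega$, then, for all unit vectors $v$,
\[
\begin{aligned}
\|r_{a,\kappa_\alpha}\|_\infty&\le2n\eta\|r\|_\infty,\\
\|\partial_v^2r_{a,\kappa_\alpha}\|_\infty
&\le2n\eta\,\Gamma_\infty\Omega^2\|r\|_\infty.
\end{aligned}
\]
\end{proposition}

\begin{proof}
We first split $w_\alpha$ into a band-limited part and a small remainder
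$q$. Define $\hat q=\hat w_\alpha$ on $|\xi|\ge1$ and
$\hat q=\hat w_\alpha(1)=\alpha/\sinh\alpha$ on $[-1,1]$. This function is
even, continuous, and piecewise smooth. For $\xi>1$, let
$s=\sqrt{\xi^2-1}$. By \eqref{eq:kaiser} and the inequality
$|y\cos y-\sin y|\le\min\{y^3/3,2y\}$ for $y\ge0$,
\[
\begin{aligned}
|\hat q(\xi)|\sinh\alpha&\le\min\{\alpha,1/s\},\\
|\hat q'(\xi)|\sinh\alpha&\le\xi\min\{\alpha^3/3,\,2\alpha/s^2\}.
\end{aligned}
\]
Use the first entries for $\xi\le2$. For $\xi\ge2$, use the second entries
and $s^2\ge3\xi^2/4$. It follows that, almost everywhere on $\R$,
\[
|\hat q(\xi)|,\ |\hat q'(\xi)|
\le\frac{3\alpha^3}{\max\{1,|\xi|\}\sinh\alpha}.
\]
The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\begin{aligned}
\|q\|_1^2&\le\pi\int(1+y^2)|q(y)|^2\dd y\\
&=\frac12\int\bigl(|\hat q|^2+|\hat q'|^2\bigr)
\le\frac{36\alpha^6}{\sinh^2\alpha}\le\eta^2.
\end{aligned}
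\]
The function $g=w_\alpha-q$ is integrable, and $\hat g$ vanishes outside
$[-1,1]$. Thus $g^{\otimes n}\in\B_1$. Expanding the product shows that
\[
\|w_\alpha^{\otimes n}-g^{\otimes n}\|_1\le(1+\eta)^n-1\le2n\eta.
\]

Now let $b=a/(\alpha+1)\ge1/\Omega$ and
\[
\tilde r(x)=\int r(x+by)\,w_\alpha^{\otimes n}(y)\dd y.
\]
The same integral with $g^{\otimes n}$ is zero, because $r$ has gap
$\Omega\ge1/b$. Hence $\|\tilde r\|_\infty\le2n\eta\|r\|_\infty$. By
\eqref{eq:kappa-alpha}, $r_{a,\kappa_\alpha}=\tilde r_{b,\kappa_H}$. The
first claim follows at once. The second follows from \eqref{eq:curvature}
and Proposition~\ref{prop:hann}.
\end{proof}

\subsection{Ripples With Prescribed Values on a Cube}

A ripple with a gap can agree with any bounded function on a cube, at the
price of large values elsewhere. The price decreases with the dimension.
Put
\begin{equation}
R(\alpha):=4(1+\alpha)\ee^\alpha.
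\end{equation}

\begin{proposition}
\label{prop:extension}
Let $\Omega,b>0$, and let $p$ be a bounded measurable real function on
$b\,\U$. There is a real function $r$ with gap $\Omega$ such that $r=p$ on
$b\,\U$ and
\[
|r|\le\frac{R(b\Omega)}{n}\|p\|_\infty\quad\text{outside }b\,\U.
\]
\end{proposition}

\begin{proof}
By scaling, assume $\Omega=1$, and write $R=R(b)$. Let $g\in\B_1$. Almost
every section of $g$ along a coordinate direction is integrable and has
its transform supported in $[-1,1]$. To see this, note that $g$ is
unchanged by convolution in that coordinate with a Schwartz function whose
transform equals one on $[-1,1]$. That transform may be supported in an
arbitrarily small neighborhood of $[-1,1]$.

By Lemma~\ref{lem:concentration} in the Appendix, each such section has at
most the fraction $R/(1+R)$ of its $L^1$ norm in $[-b,b]$. Applying this
to one coordinate after another gives
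\[
\int_{b\,\U}|g|\le(1+1/R)^{-n}\|g\|_1.
\]
Since $(1+1/R)^n-1\ge n/R$, we conclude that
\begin{equation}
\int_{b\,\U}|g|\le\frac Rn\int_{\R^n\setminus b\,\U}|g|.
\label{eq:tensor}
\end{equation}

Consider the restrictions to $\R^n\setminus b\,\U$ of the real functions
in $\B_1$. By \eqref{eq:tensor}, the map $g\mapsto-\int_{b\,\U}pg$ is a
well-defined linear functional on this subspace of
$L^1(\R^n\setminus b\,\U)$, of norm at most $R\|p\|_\infty/n$. By the
Hahn--Banach theorem, it is represented by a function $r$ on
$\R^n\setminus b\,\U$ with the same bound. Set $r=p$ on $b\,\U$. Then
$\int rg=0$ for all real $g\in\B_1$, and hence for all $g\in\B_1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Result}

The first two parts of the theorem hold for all parameter values. The
third shows that they match asymptotically.

\begin{theorem}[Main Result]
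\label{thm:main}
Let $n\ge1$, $\mu,A>0$, and $\Omega\ge0$.
\begin{enumerate}
\item \emph{(Sufficiency)} Suppose that
\begin{equation}
\kappa=\kappa_H,\qquad a^2>\Gamma_\infty A/\mu,
\label{eq:suff1}
\end{equation}
or that $\Omega>0$, $\alpha\ge1$, and
\begin{equation}
\kappa=\kappa_\alpha,\quad\ee^\alpha\ge540N\alpha^3,\quad
a\ge(\alpha+1)/\Omega.
\label{eq:suff2}
\end{equation}
Then $J_{a,\kappa}$ is strongly convex for every $J$ satisfying
Assumption~\ref{ass:ripple}. Its minimizer is PGUAS for \eqref{eq:ES} with
the signals \eqref{eq:signals}.

\item \emph{(Necessity)} Let $\kappa$ be any kernel, and suppose that
$a^2<\Gamma(\kappa)A/\mu$. If $\Omega>0$, suppose also that
\begin{equation}
(a\Omega)^2(1+a\Omega)\ee^{a\Omega}<nQ.
\label{eq:nec}
\end{equation}
Then $J_{a,\kappa}$ has two distinct local minimizers for some $J$ that
satisfies Assumption~\ref{ass:ripple} and is a quadratic plus a
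trigonometric polynomial.

\item \emph{(Least Amplitude)} Both $\underline a$ and $\overline a$ equal
\begin{equation}
(1+o(1))\min\Biggl\{\sqrt{\frac{\Gamma_\infty A}{\mu}},\
\frac{\ln N}{\Omega}\Biggr\}
\label{eq:asymptotic}
\end{equation}
as $N\to\infty$, uniformly in $n,\mu,A,\Omega$. For $\Omega=0$ the second
entry is read as $+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Under \eqref{eq:suff1}, Proposition~\ref{prop:hann} and
\eqref{eq:curvature} bound the curvature of $r_{a,\kappa}$ by
$\Gamma_\infty A/a^2<\mu$. Under \eqref{eq:suff2}, we have
$n\eta\le N\eta\le14/540$. Proposition~\ref{prop:kaiser} then bounds the
curvature by
\[
2\Gamma_\infty\,nQ\eta\,\mu\le\frac{28\,\Gamma_\infty}{540}\,\mu<\frac\mu2.
\]
In both cases, apply Lemma~\ref{lem:reduction}.1 and
Theorem~\ref{thm:williams}.

2) Define $A(b)=A\min\{1,n/R(b\Omega)\}$ if $\Omega>0$, and $A(b)=A$ if
$\Omega=0$. Condition \eqref{eq:nec} says that $\mu a^2<4An/R(a\Omega)$.
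Since $\Gamma(\kappa)\ge4$, the hypotheses imply
$\mu a^2<\Gamma(\kappa)A(a)$. By \eqref{eq:Gamma} and continuity, there
are a number $b>a$, a unit vector $v$, and a function $\varphi$, smooth
and bounded by one on $(b/a)\,\U$, such that
\[
A(b)\int_\U\kappa\,\partial_v^2\varphi>\mu a^2.
\]
Let $p(x)=-A(b)\varphi(x/a)$ on $b\,\U$. Extend $p$ by
Proposition~\ref{prop:extension}, or by zero if $\Omega=0$. The extension
$r$ has gap $\Omega$ and satisfies $\|r\|_\infty\le A$. Near the origin,
$r_{a,\kappa}$ involves only the values of $p$. It is therefore smooth
there, and
\[
\partial_v^2r_{a,\kappa}(0)
=-\frac{A(b)}{a^2}\int_\U\kappa\,\partial_v^2\varphi<-\mu.
\]
Lemma~\ref{lem:reduction}.2 gives the claim.

3) Fix $\delta\in(0,1)$, and let $m$ be the minimum in
\eqref{eq:asymptotic}. In what follows, ``$N$ large'' depends only on
$\delta$. For $N$ large, $\alpha=(1+\delta)\ln N$ satisfies
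$\ee^\alpha\ge540N\alpha^3$. Part~1 then gives
$\overline a\le(1+2\delta)m$.

Conversely, let $a\le(1-\delta)m$. We verify the hypotheses of part~2 for
every kernel. By Proposition~\ref{prop:lower}, there is $n_0$ such that
$\Gamma_n>(1-\delta)^2\Gamma_\infty$ for $n\ge n_0$. For these $n$,
$a^2<\Gamma_nA/\mu$. If $n<n_0$ and $N$ is large, then $Q\ge N/n_0-1>0$
and
\[
(a\Omega)^2\le\ln^2N<4Q.
\]
So $a^2<4A/\mu\le\Gamma_nA/\mu$ in this case too.

Finally, let $\Omega>0$. We have
\[
(a\Omega)^2\le\min\{\Gamma_\infty Q,\ln^2N\}
\le(\Gamma_\infty+\ln^2N)\frac{Q}{1+Q}
\]
and $a\Omega\le(1-\delta)\ln N$. The left side of \eqref{eq:nec} is
therefore at most
\[
(\Gamma_\infty+\ln^2N)(1+\ln N)\,N^{-\delta}\,nQ,
\]
which is less than $nQ$ for $N$ large. Hence
$\underline a\ge(1-\delta)m$.
\end{proof}

\begin{remark}
For an admissible kernel, part~2 also rules out PGUAS of the loop
\eqref{eq:ES} itself. By averaging \cite[Theorem~2]{williams}, a solution
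started at either local minimizer stays near it for any prescribed slow
time once $k/\omega$ is small. No single point $x_a$ can then satisfy
\eqref{eq:PGUAS}.
\end{remark}

\begin{remark}
The point $x_a$ minimizes $J_{a,\kappa}$ and need not minimize $J$. If $f$
is quadratic, smoothing with either of our even kernels changes $f$ only
by a constant. In that case
$f(x_a)-\min f\le2\|r_{a,\kappa}\|_\infty$, which is at most $2A$ under
\eqref{eq:suff1} and at most $56n\alpha^3\ee^{-\alpha}A$ under
\eqref{eq:suff2}. The theorem optimizes the amplitude only. It gives no
estimate of $\varepsilon^*$, which may depend on $n$ and on $J$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Alternative Kernels and Demodulation Signals}
\label{sec:alternative}

\subsection{The Semicircle, Quadratic, and Cosine Kernels}

\begin{proposition}
\label{prop:old}
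Let $n\ge1$, $\mu,A>0$, and $\Omega\ge0$.
\begin{enumerate}
\item The pair $(a,\kappa_S^{\otimes n})$ is not effective for any $a>0$.
\item Let $(\kappa_0,c)$ be $(\kappa_Q,3/2)$ or $(\kappa_C,\pi^2/8)$. If
$(a,\kappa_0^{\otimes n})$ is effective, then $a^2\ge2cA/\mu$. If moreover
$\Omega=0$, then, as $n\to\infty$,
\[
a^2\ge\bigl(c\,\E|Z^2-1|-o(1)\bigr)\frac{A\ln n}{\mu}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:reduction}.2 to $r=A\cos(\xi x_1)$ with
$\xi\ge\Omega$. It shows that an effective product kernel with an even
factor must satisfy \eqref{eq:one-tone} for that factor. By
\eqref{eq:transforms}, the upper limits of $s^2|\hat\kappa(s)|$ for the
three factors are $\infty$, $3$, and $\pi^2/4$. This proves everything
except the last bound. That bound follows from Theorem~\ref{thm:main}.2
and the estimate \eqref{eq:log-growth} in the Appendix.
\end{proof}

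The bad ripple depends on $a$, so there is no conflict with the examples
of \cite{williams}, which fix the objective. Note that $\kappa_H$ is the
normalized square of $\kappa_C^{\otimes n}$. Squaring the kernel thus
removes the dependence of the amplitude on the dimension.

\subsection{Unmatched Demodulation}

Without matching, the averaged field of \eqref{eq:ES} need not be a
gradient. For continuous periodic or quasiperiodic signals, it is still of
the form
\begin{equation}
\bar F(x)=-\frac1a\int_\U J(x+au)\,\lambda(\mathrm du)
\label{eq:general-field}
\end{equation}
for a finite $\R^n$-valued measure $\lambda$. We assume that
$\lambda(\U)=0$ and that $B=\int_\U\lambda(\mathrm du)\,u^\top$ is
invertible. Classical sinusoidal ES with distinct frequencies satisfies
this with $B=I$.

\begin{proposition}
\label{prop:unmatched}
Let $\lambda$ be as above. Suppose that $a^2<4A/\mu$ and, if $\Omega>0$,
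that \eqref{eq:nec} holds. Then, for some smooth $J$ satisfying
Assumption~\ref{ass:ripple}, the field \eqref{eq:general-field} vanishes
on a line segment.
\end{proposition}

\begin{proof}
Choose $b>a$ that satisfies the same strict inequalities. On $b\,\U$, the
function $p(x)=\mu b^2/4-\mu x_1^2/2$ is bounded by $\mu b^2/4$. Extend it
by Proposition~\ref{prop:extension}, or by zero if $\Omega=0$. The
extension has gap $\Omega$ and is bounded by $A$. Convolution with a
narrow even mollifier preserves both properties. It produces a smooth $r$
that equals a constant minus $\mu x_1^2/2$ near $a\,\U$.

Let $J(x)=\mu\|x\|^2/2+\ell^\top x+r(x)$. The linear term contributes
$-B\ell$ to $\bar F$, so $\ell$ can be chosen to make $\bar F(0)=0$. A
small translation along the first axis changes $J$ on $a\,\U$ only by a
constant. Since $\lambda(\U)=0$, it does not change $\bar F$.
\end{proof}

Repeating the proof of Theorem~\ref{thm:main}.3 shows that every such
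design needs
\[
a\ge(1-o(1))\min\bigl\{2\sqrt{A/\mu},\ \Omega^{-1}\ln N\bigr\}
\]
to have GUAS averaged dynamics on the whole class. Giving up matching
therefore cannot improve the logarithmic term. It could improve the other
term by a factor of at most $\sqrt{\Gamma_\infty}/2<1.55$, and we do not
know whether it does.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example}

The Rastrigin function
\[
J(x)=10n+\|x\|^2-10\sum_{i=1}^n\cos(2\pi x_i)
\]
satisfies Assumption~\ref{ass:ripple} with $\mu=2$, $A=10n$, and
$\Omega=2\pi$, so $Q=20\pi^2n$. Suppose that the designer knows only these
three numbers. Table~\ref{tab:rastrigin} evaluates our bounds for the
resulting class. The three columns of amplitudes come from
Proposition~\ref{prop:old}, from \eqref{eq:suff2}, and from
Theorem~\ref{thm:main}.2, respectively.

\begin{table}[h]
\centering
\caption{Amplitudes for the class with the Rastrigin parameters}
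\label{tab:rastrigin}
\begin{tabular}{cccc}
\hline
$n$ & Necessary for $\kappa_C^{\otimes n}$
    & Sufficient for $\kappa_\alpha$
    & Necessary for any $\kappa$\\
\hline
$2$    & $4.96$ & $3.71$ ($\alpha=22.3$) & $0.47$\\
$10^2$ & $35.1$ & $5.13$ ($\alpha=31.2$) & $1.27$\\
$10^4$ & $351$  & $6.72$ ($\alpha=41.2$) & $2.45$\\
\hline
\end{tabular}
\end{table}

Lower-order terms still separate the last two columns at these sizes. By
\eqref{eq:asymptotic}, the least amplitude for this class is
$(1+o(1))\pi^{-1}\ln n$. The product-cosine kernel needs at least
$(\pi/2)\sqrt{5n}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For strongly convex objectives with a bounded ripple, we found the leading
asymptotics of the least amplitude at which matched ES has globally stable
averaged dynamics. A Hann kernel attains the dimension-free term, and a
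Kaiser--Hann kernel attains the logarithmic term that a spectral gap makes
available. No kernel on the cube improves on the better of the two to
leading order. The exact constants $\Gamma_n$ and the best constant for
unmatched designs remain to be determined.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\subsection{Approximation by Trigonometric Polynomials}

The following argument is Levitan's periodization; see \cite{achieser}.

\begin{lemma}
\label{lem:levitan}
Let $r$ be real, with gap $\Omega\ge0$ and $\|r\|_\infty\le A$. Then $r$
is an almost-everywhere limit of trigonometric polynomials that have gap
$\Omega$ and are bounded by $A$.
\end{lemma}

\begin{proof}
Let $\chi(x)=\prod_i\bigl(\sin(\pi x_i)/(\pi x_i)\bigr)^2$. Then
$\chi\in\B_{2\pi}$ and $\sum_{j\in\mathbb Z^n}\chi(x+j)=1$. For $T>0$, put
\[
r_T(x)=\sum_{j\in\mathbb Z^n}r(x+Tj)\,\chi(x/T+j).
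\]
This function is $T$-periodic in each variable and bounded by $A$.
Moreover, $|r_T(x)-r(x)|\le2A(1-\chi(x/T))$. Its Fourier coefficient at
$\xi\in(2\pi/T)\mathbb Z^n$ is
\[
T^{-n}\int r(x)\chi(x/T)\ee^{-\ii\xi^\top x}\dd x,
\]
which vanishes if $\max_i|\xi_i|\le\Omega-2\pi/T$.

The Fej\'er means of $r_T$ are trigonometric polynomials bounded by $A$.
They omit the same frequencies and converge to $r_T$ in
$L^1_{\mathrm{loc}}$. If $\Omega>0$, multiply their argument by
$\Omega/(\Omega-2\pi/T)$ to restore the gap. This factor tends to one as
$T\to\infty$. A diagonal sequence therefore converges to $r$ in
$L^1_{\mathrm{loc}}$, and a subsequence converges almost everywhere.
\end{proof}

\subsection{Concentration of Band-Limited Functions}

Estimates of the following kind are classical \cite{logan,donoho}. We
prove the form that we use.

\begin{lemma}
\label{lem:concentration}
If $g\in L^1(\R)$ and $\hat g=0$ outside $[-1,1]$, then, for every $b>0$,
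\[
\int_{-b}^b|g|\le R(b)\int_{|y|>b}|g|.
\]
\end{lemma}

\begin{proof}
First let $H$ be entire with $|H(z)|\le C\ee^{|\operatorname{Im}z|}$, and
suppose that $|H(x)|\le E$ for real $|x|\ge c$. We claim that
$|H|\le E\ee^c$ on $\R$. On the plane slit along these two rays, let
$\zeta(z)=\sqrt{c^2-z^2}$ be the principal branch. Then
\[
\begin{aligned}
2(\operatorname{Re}\zeta)^2
&=|c^2-z^2|+c^2-\operatorname{Re}(z^2)\\
&\ge|z|^2-\operatorname{Re}(z^2)=2(\operatorname{Im}z)^2.
\end{aligned}
\]
So $H\ee^{-\zeta}$ is bounded and holomorphic, with boundary values of
modulus at most $E$. By the Phragm\'en--Lindel\"of principle,
$|H\ee^{-\zeta}|\le E$. The claim follows because $0<\zeta\le c$ on
$(-c,c)$.

Now put $E=\int_{|y|>b}|g|$. By Fourier inversion, $g$ extends to an
entire function with $|g(z)|\le C\ee^{|\operatorname{Im}z|}$. Given
$x_0\in\R$, choose a measurable $\sigma$ with $|\sigma|\le1$ and
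$\sigma(y)g(x_0+y)=|g(x_0+y)|$. Define
\[
H(z)=\int_0^1g(z+y)\sigma(y)\dd y.
\]
Then $|H|\le E$ on $\R\setminus(-b-1,b)$. After a translation, the claim
applies with $c=b+1/2$ and gives
\[
\int_{x_0}^{x_0+1}|g|=H(x_0)\le\ee^{b+1/2}E.
\]
At most $2b+1$ unit intervals cover $[-b,b]$, and
$(2b+1)\ee^{b+1/2}\le R(b)$.
\end{proof}

\subsection{Curvature of the Quadratic and Cosine Kernels}

Let $(\kappa_0,c)$ be as in Proposition~\ref{prop:old}.2, and let
$\kappa=\kappa_0^{\otimes n}$. We show that
\begin{equation}
\liminf_{n\to\infty}\frac{\Gamma(\kappa)}{\ln n}\ge c\,\E|Z^2-1|.
\label{eq:log-growth}
\end{equation}

\begin{proof}
Let $u$ have density $\kappa$, and put $v=n^{-1/2}(1,\ldots,1)$ and
$s_i=\kappa_0'(u_i)/\kappa_0(u_i)$. Test functions supported in the
interior of $\U$ give $\Gamma(\kappa)\ge\E|X_n|$, where
\[
X_n:=\frac{\partial_v^2\kappa}{\kappa}
=\frac1n\Bigl[\Bigl(\sum_is_i\Bigr)^2-\sum_is_i^2
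+\sum_i\frac{\kappa_0''(u_i)}{\kappa_0(u_i)}\Bigr].
\]
The factor $\kappa_0$ vanishes at $\pm1$ with slope of magnitude $c$.
Hence the $s_i$ are independent and symmetric, with
$\mathbb P(|s_i|>y)\sim c/y^2$ as $y\to\infty$. The classical limit
theorems for such tails \cite[Secs.~VII.7 and~XVII.5]{feller} give
\[
\frac{\sum_is_i}{\sqrt{cn\ln n}}\to Z,\qquad
\frac{\sum_is_i^2}{cn\ln n}\to1,
\]
in distribution and in probability, respectively. The variables
$\kappa_0''(u_i)/\kappa_0(u_i)$ are integrable, so their sum divided by
$n\ln n$ tends to zero in probability. Thus $X_n/(c\ln n)\to Z^2-1$ in
distribution, and Fatou's lemma gives \eqref{eq:log-growth}.
\end{proof}

\end{document}
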